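# Gaussian Kernels, Densities on the Sphere, and Unbounded Eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mercer eigenfunctions of the Gaussian kernel for non-uniform distributions on the sphere. On $S^2$ we show that their sup norms grow polynomially, for every smooth positive nonconstant density and in every eigenbasis, and we find the optimal exponent in mean square. Basis-independent growth is also proved in higher dimensions.

## 1 Introduction

Many error estimates for kernel methods assume that the normalized eigenfunctions in Mercer's theorem are uniformly bounded. Zhou [17] gave a smooth kernel for which this fails. Minh, Niyogi and Yao [11, Theorem 5] asserted that it fails for every dot-product kernel of infinite rank on $S^{n-1}$, $n\ge3$, with the uniform measure. Their principal example is the Gaussian kernel.

That conclusion depends on the choice of basis. The proof in [11] uses the claim that every orthonormal basis of spherical harmonics contains a zonal function, which holds only for special bases. Burq and Lebeau [2] showed that random bases have sup norms $O(\sqrt{\log k})$ in degree $k$. He, Wang, Zhang and Zhu [7] recently constructed uniformly bounded bases for all $n\ge4$, and Dai and Ran [3] did so independently for even $n\ge 4$. The polynomial growth found in [11] can therefore always be removed by a change of basis.

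We show that for the Gaussian kernel this escape is special to the uniform distribution. Our results hold for **every** orthonormal eigenbasis.

1. On $S^2$, every smooth positive nonconstant density forces sup norms of order at least $k^{1/6}$, in root mean square over the $k$-th block of eigenfunctions. The exponent is optimal (Theorem 1).
2. On $S^3$, every real-analytic positive nonconstant density $\rho$ forces polynomial growth. The same holds in all higher dimensions if $\rho(x)\rho(-x)$ is nonconstant (Theorem 2). This yields characterizations of the uniform distribution (Corollary 1).
3. In every dimension, an open dense set of smooth densities forces growth of order at least $k^{(n-2)/4}$ (Theorem 3).

The closest rigidity result is that of Toth and Zelditch [13], who derive flatness from boundedness of eigenfunctions for quantum completely integrable Laplacians. We share their idea that singular projections from phase space create large values, but we assume no integrability. We use Weinstein's averaging method [14] and the decomposition of operators by degree shift, as in Guillemin and Okikiolu [6]. For Schrödinger operators, second-order averaging for odd potentials goes back to Guillemin (see [5]), and the effect of the Radon transform on eigenfunctions was studied by Macià and Rivière [10].

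**Notation:** Throughout, $n\ge3$, $S=S^{n-1}$, and $\omega$ is the uniform probability measure on $S$. Unmarked norms and inner products are those of complex $L^2(\omega)$. The space of spherical harmonics of degree $k$ is $\mathcal Y_k$, its dimension is $N_k$, and $\Pi_k$ is the orthogonal projection onto it. Constants $c,C>0$ may depend on the dimension, the kernel and the density, but not on $k$ or the eigenbasis.

## 2 Mercer's Theorem with a Density on the Sphere

Fix $\sigma>0$ and $K(x,t)=\exp(-\|x-t\|^2/\sigma^2)$. Let $\rho=e^{\varphi}$ with $\varphi\in C^\infty(S)$ real, let $d\mu=\rho\,d\omega$, and put
$$Lf(x)=\int_S K(x,t)f(t)\,d\mu(t).$$
Write $\Lambda$ for this operator when $\rho=1$, so that $L=\Lambda\rho$. By [11, Theorem 2], $\Lambda$ acts on $\mathcal Y_k$ as the positive scalar
$$\lambda_k=e^{-2/\sigma^2}\sigma^{n-2}\Gamma(n/2)\,I_{k+n/2-1}(2/\sigma^2).$$
The power series of the Bessel function gives
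$$\frac{\lambda_{k+1}}{\lambda_k}=\frac1{\sigma^2k}+O(k^{-2}).\tag{1}$$

**Definition 1.** A *Mercer basis* is an orthonormal basis $(\psi_i)_{i\ge1}$ of $L^2(\mu)$, real or complex, consisting of eigenfunctions of $L$ listed by nonincreasing eigenvalue. Its $k$-th *block* consists of
$$\psi_{k,j}=\psi_{N_0+\dots+N_{k-1}+j},\qquad 1\le j\le N_k .$$
Indices in this block are of order $k^{n-1}$.

Each block is governed by a function on the manifold $\mathcal G$ of unoriented great circles. Let $Rf(\gamma)$ be the mean of $f$ over $\gamma\in\mathcal G$. The transform $R$ annihilates odd functions and, by Funk's theorem, is injective on even continuous functions.

**Definition 2.** The density is *balanced* if $\rho(x)\rho(-x)$ is constant. In that case let $v(\gamma)$ be the mean over $\gamma$ of the component of $\nabla\varphi$ orthogonal to the plane of $\gamma$. Define
$$H(\gamma)=\begin{cases}\exp R\varphi(\gamma)&\text{if $\rho$ is not balanced},\\ \tfrac14|v(\gamma)|^2&\text{if $\rho$ is balanced},\end{cases}\qquad F=\max H-H .$$

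## 3 Unboundedness in Every Eigenbasis

### 3.1 The Sphere $S^2$

**Theorem 1.** *Let $n=3$ and let $\rho$ be smooth, positive and nonconstant. Every Mercer basis satisfies*
$$\frac1{2k+1}\sum_{j=1}^{2k+1}\|\psi_{k,j}\|_\infty^2\ \ge\ c\,k^{1/3}\qquad(k\ge1).\tag{2}$$
*If $\rho$ is invariant under the rotations about an axis, then for some real Mercer basis the left side is at most $Ck^{1/3}$.*

### 3.2 Spheres of Higher Dimension

**Theorem 2.** *Let $n\ge4$ and let $\rho$ be real-analytic, positive and nonconstant. If $n\ge5$, assume that $\rho$ is not balanced. There is $\eta>0$ such that every Mercer basis satisfies*
$$\|\psi_{k,1}\|_\infty\ge c\,k^{\eta}\qquad(k\ge1).$$

Combining these theorems with the bases of [2] and [7] for the uniform measure gives the following.

**Corollary 1.** *Let $\rho>0$ satisfy one of the following:*

* *(a) $n=3$ and $\rho$ is smooth;*
* *(b) $n=4$ and $\rho$ is real-analytic;*
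* *(c) $n\ge5$ and $\rho$ is real-analytic and even.*

*Then $\rho$ is constant if and only if some Mercer basis has $\|\psi_i\|_\infty=O(i^\epsilon)$ for every $\epsilon>0$. In cases (b) and (c), $\rho$ is constant if and only if some Mercer basis is uniformly bounded.*

A nondegenerate maximum of $H$ gives an explicit exponent, without analyticity.

**Theorem 3.** *Let $n\ge3$ and let $\rho$ be smooth and positive. Suppose that, for some linear subspace $V\subset\mathbb R^n$ of codimension $q$,*
$$F(\gamma)\ge c\,\operatorname{dist}(x,V)^2\qquad\text{whenever }x\in\gamma\in\mathcal G.\tag{3}$$
*Then every Mercer basis satisfies $\|\psi_{k,1}\|_\infty\ge c\,k^{q/4}$. Condition (3) holds with $q=n-2$ on an open dense set of positive densities in the $C^\infty$ topology.*

*Example 1 (von Mises–Fisher).* The density $\rho\propto e^{\kappa x_n}$, $\kappa\ne0$, is balanced. With $P_\gamma$ the projection onto the plane of $\gamma$, we have $F(\gamma)=\kappa^2|P_\gamma e_n|^2/4\ge\kappa^2x_n^2/4$ for $x\in\gamma$. Hence $\|\psi_{k,1}\|_\infty\ge ck^{1/4}$ in every dimension.

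*Remark 1.* The proofs use only $\lambda_k>0$ and (1), so they apply to every dot-product kernel with these two properties.

*Remark 2.* We do not decide whether the uniform measure on $S^2$ admits a bounded basis, which is an open problem (see [3]). For non-analytic densities with $n\ge4$, and for balanced densities with $n\ge5$, we prove only Theorem 3.

## A Proofs of Results

Multiplying $\rho$ by a constant does not affect the statements, so in the balanced case we take $\varphi$ odd. Since $\|\psi_i\|_\infty\ge\mu(S)^{-1/2}$, it suffices to treat large $k$.

Let $\Psi^s$ denote the classical pseudodifferential operators of order $s$ on $S$. Let $A\in\Psi^1$ be the operator equal to $k$ on $\mathcal Y_k$. Its principal symbol is $|\xi|$. We use the following standard facts [12, 14, 16].

* **(P1)** Principal symbols multiply. A commutator has order one less than the product, with symbol $-i\{p,q\}=-i(\partial_\xi p\cdot\partial_xq-\partial_xp\cdot\partial_\xi q)$. If $P\in\Psi^0$ has symbol $p$, then $e^{tP}$ is a smooth family in $\Psi^0$ with symbol $e^{tp}$. If $P\in\Psi^s$, then $\|P\Pi_k\|\le Ck^s$.
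* **(P2)** (Egorov.) For $P\in\Psi^s$, the family $P(t)=e^{itA}Pe^{-itA}$ is smooth and $2\pi$-periodic in $\Psi^s$, and depends continuously on $P$. Its symbol is that of $P$ composed with the geodesic flow.
* **(P3)** (Sharp Gårding.) If $P\in\Psi^0$ is self-adjoint with nonnegative principal symbol, then $\langle PY,Y\rangle\ge-C/k$ for unit $Y\in\mathcal Y_k$.
* **(P4)** If $P\in\Psi^0$ and $\chi\in C_c^\infty(0,\infty)$, then $\chi(A/k)P$ and $P\chi(A/k)$ are bounded on $L^\infty$, uniformly in $k$. Indeed, their kernels are $O(k^{n-1}(1+k|x-y|)^{-n})$.

The constants in (P1) and (P3) are bounded by continuous seminorms of $P$.

By (P2), $P(t)=\sum_m e^{imt}P_m$, where $P_m=\sum_k\Pi_{k+m}P\Pi_k$ decreases rapidly in $\Psi^s$. Thus $P_0$ and $P_\pm=\sum_{m\ge1}P_{\pm m}$ belong to $\Psi^s$. The operator $P_0$ preserves degrees, $P_+$ raises them, and $P_-$ lowers them.

### A.1 Reduction of a Block to Spherical Harmonics

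**Lemma 1.** *If $\rho$ is nonconstant, so is $H$.*

*Proof.* If $\rho$ is not balanced, the even part of $\varphi$ is nonconstant, and Funk's theorem applies.

Now let $\varphi\neq0$ be odd. Along a unit-speed great circle $\gamma(t)$, the component of $\nabla\varphi-\varphi x$ in the plane of $\gamma$ equals $\frac d{dt}\big(\varphi(\gamma(t))\gamma'(t)\big)$. Therefore
$$v=R(\nabla\varphi-\varphi x).\tag{4}$$
The field $\nabla\varphi-\varphi x$ is even, and it is nonzero because its radial component is $-\varphi$. Hence $v\not\equiv0$.

It remains to find a zero of $v$. Fix $x\in S$. On the unit sphere of $x^\perp$, the map $y\mapsto v(S\cap\operatorname{span}(x,y))$ is an even tangent vector field. If it had no zero, its normalization would be homotopic to the identity. This is impossible, since an even self-map of a sphere has even degree. □

Let $\Phi$ be multiplication by $\varphi$, and set
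$$W=e^{-\Phi_-},\qquad D=W^*\rho W-e^{\Phi_0}=e^{-\Phi_+}e^{\Phi}e^{-\Phi_-}-e^{\Phi_0}.$$
The operator $D$ is self-adjoint, and $D\in\Psi^{-1}$ by (P1). Define $T=e^{\Phi_0}$ in the unbalanced case and $T=AD_0$ in the balanced case. In both cases $T\in\Psi^0$ is self-adjoint and preserves degrees.

**Lemma 2.** *The principal symbol of $T$ at $(x,\xi)$ is $H(\gamma)$, where $\gamma(t)=x\cos t+\frac{\xi}{|\xi|}\sin t$.*

*Proof.* The unbalanced case follows from (P1) and (P2). If $\varphi$ is odd, then $\Phi_0=0$ by parity, and
$$\frac d{ds}\,e^{-s\Phi_+}e^{s\Phi}e^{-s\Phi_-}=e^{-s\Phi_+}[\Phi_-,e^{s\Phi}]e^{-s\Phi_-}\equiv s[\Phi_-,\Phi_+]\pmod{\Psi^{-2}}.$$
Integrating over $0\le s\le1$ and taking the degree-preserving part gives
$$D_0\equiv\tfrac12\sum_{m\ge1}[\Phi_{-m},\Phi_m]\pmod{\Psi^{-2}}.$$

Let $z(t)=\sum z_me^{imt}$ be the component of $\nabla\varphi(\gamma(t))$ orthogonal to the plane of $\gamma$. Then $\partial_\xi\varphi(\gamma(t))=z(t)\sin t/|\xi|$. By (P1) and (P2), the symbol of $[\Phi(t),\Phi(s)]$ is
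$$-i\sin(t-s)\,z(t)\cdot z(s)/|\xi|.$$
Averaging against $e^{im(t-s)}$ shows that $[\Phi_{-m},\Phi_m]$ has symbol $(|z_{m-1}|^2-|z_{m+1}|^2)/(2|\xi|)$. The sum telescopes, so $D_0$ has symbol $(|z_0|^2+|z_1|^2)/(4|\xi|)$. Finally $z_0=v(\gamma)$, and $z_1=0$ because $z$ has period $\pi$. □

**Proposition 1.** *For large $k$, the span $\mathcal E_k\subset L^2(\mu)$ of the $k$-th block is independent of the Mercer basis. There is a unitary map $U:\mathcal Y_k\to\mathcal E_k$, commuting with the rotations that preserve $\rho$, such that in operator norm on $\mathcal Y_k$*
$$U=We^{-\Phi_0/2}+O(k^{-1}),\tag{5}$$
$$\lambda_k^{-1}U^{-1}LU=\begin{cases}T+O(k^{-1})&\text{if $\rho$ is not balanced},\\ I+T/k+O(k^{-2})&\text{if $\rho$ is balanced}.\end{cases}\tag{6}$$

*Proof.* The eigenvalues of $L$ are those of $\Lambda^{1/2}\rho\Lambda^{1/2}$. By min–max and (1), those in block $k$ lie in $[\lambda_k\min\rho,\lambda_k\max\rho]$. Earlier ones are at least $ck\lambda_k$, and later ones are at most $C\lambda_k/k$. Thus $\mathcal E_k$ is a spectral subspace.

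The operator $M=(I+L/\lambda_k)^{-1}$ is a self-adjoint contraction on $L^2(\mu)$. Its spectrum on $\mathcal E_k^\perp$ lies within $O(1/k)$ of $\{0,1\}$.

Write $r_l=\lambda_l/\lambda_k$, and $f_l=\Pi_lf$ for a function $f$. For any $f,g$, with $h=\rho f$, we have $M(f+g)-f=M(g-\Lambda h/\lambda_k)$. Since $M(I+\Lambda/\lambda_k)=M+(I-M)\rho^{-1}$ is uniformly bounded,
$$\|M(f+g)-f\|^2\le C\sum_l\frac{\|g_l-r_lh_l\|^2}{(1+r_l)^2}.\tag{7}$$

We construct $J:\mathcal Y_k\to L^2(\mu)$ and a self-adjoint $B$ on $\mathcal Y_k$, with $cI\le B\le CI$, such that
$$MJ(I+B)=J+O(\delta),\qquad J^\dagger J=B+O(\delta).\tag{8}$$
Here $\dagger$ is the adjoint for the indicated Hilbert spaces. For the first relation we apply (7) to $f=JY$ and $g=JBY$, with $Y\in\mathcal Y_k$ a unit vector.

*Unbalanced case.* Take $J=W$, $B=e^{\Phi_0}$ and $\delta=1/k$. Then
$$g=e^{-\Phi_-}BY,\qquad h=e^{\Phi_+}BY+O(1/k).$$
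So $g$ has no components above degree $k$, the part of $h$ below degree $k$ is $O(1/k)$, and $g_k-h_k=O(1/k)$. Also $r_l^{-1}=O(1/k)$ for $l<k$, and $r_l=O(1/k)$ for $l>k$. This proves the first relation in (8). The second follows from $D\in\Psi^{-1}$.

*Balanced case.* Put $\varepsilon=1/(\sigma^2k)$ and take
$$X=-D_-+\varepsilon(\Phi_1-\Phi_{-1}),\qquad J=W(I+X),\qquad B=I+D_0,\qquad\delta=k^{-2}.$$
Up to $O(k^{-2})$,
$$g=e^{-\Phi_-}(B+X)Y,\qquad h=e^{\Phi_+}(B+D_++\varepsilon\Phi_1-\varepsilon\Phi_{-1})Y.$$
To this accuracy $h$ has no components below degree $k-1$, and $g$ has none above degree $k+1$. By (1), the degrees with $|l-k|\ge2$ therefore contribute $O(k^{-4})$ to (7). The remaining components are as follows.

| $l$ | $g_l$ | $h_l$ |
|---|---|---|
| $k-1$ | $-\Phi_{-1}Y+O(k^{-1})$ | $-\varepsilon\Phi_{-1}Y+O(k^{-2})$ |
| $k$ | $BY-\varepsilon\Phi_{-1}\Phi_1Y+O(k^{-2})$ | $BY-\varepsilon\Phi_1\Phi_{-1}Y+O(k^{-2})$ |
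| $k+1$ | $\varepsilon\Phi_1Y+O(k^{-2})$ | $\Phi_1Y+O(k^{-1})$ |

Both $r_{k+1}$ and $r_{k-1}^{-1}$ equal $\varepsilon+O(k^{-2})$, and $[\Phi_1,\Phi_{-1}]\in\Psi^{-1}$. Each row thus contributes $O(k^{-4})$, which proves the first relation in (8). For the second, expand $\Pi_k(I+X)^*(I+D)(I+X)\Pi_k$. Then use $\Pi_kX\Pi_k=0$ and $\|X\Pi_k\|+\|D\Pi_k\|=O(1/k)$.

*Construction of $U$.* By (8), $U'=JB^{-1/2}$ satisfies
$$U'^\dagger U'=I+O(\delta),\qquad MU'=U'(I+B)^{-1}+O(\delta).$$
Let $Q$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal E_k^\perp$. Then
$$(M-\tfrac12)QU'=QU'\big((I+B)^{-1}-\tfrac12\big)+O(\delta).$$
On $\mathcal E_k^\perp$ the inverse of $M-\frac12$ has norm at most $2+o(1)$, whereas $\|(I+B)^{-1}-\frac12\|\le\frac12-c$. Hence $QU'=O(\delta)$.

Since $\dim\mathcal E_k=N_k$, the polar factor $U$ of $(I-Q)U'$ is unitary onto $\mathcal E_k$, and $U=U'+O(\delta)$. This gives (5). It also gives $U^{-1}MU=(I+B)^{-1}+O(\delta)$, and inversion yields (6). Every step commutes with the rotations that preserve $\rho$. □

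Given a Mercer basis, put $Y_j=U^{-1}\psi_{k,j}$. By (6), these form an orthonormal eigenbasis of a self-adjoint operator
$$\widetilde T=T+O(1/k)\quad\text{on }\mathcal Y_k,\qquad \widetilde TY_j=\tau_jY_j,\quad\tau_1\ge\tau_2\ge\cdots.\tag{9}$$
By (5), $Y_j=e^{\Phi_0/2}W^{-1}\psi_{k,j}+O(1/k)$ in $L^2$. Apply $\chi(A/k)$, with $\chi\in C_c^\infty(0,2)$ and $\chi(1)=1$. By (P4),
$$Y_j=Y_j'+Y_j'',\qquad\|Y_j'\|_\infty\le C\|\psi_{k,j}\|_\infty,\qquad\|Y_j''\|\le C/k,\qquad\deg Y_j''\le2k.\tag{10}$$

### A.2 Proof of Theorem 1

On $S^2$, the addition theorem gives $\|p\|_\infty\le(l+1)\|p\|$ for polynomials of degree at most $l$. So (10) implies
$$\|Y_j\|_\infty\le C\|\psi_{k,j}\|_\infty.\tag{11}$$

*Lower bound.* Regard $H$ as a smooth function of the pole $u=x\times\xi/|\xi|\in S^2$ of the circle. Let $\Omega_1,\Omega_2,\Omega_3$ be the components of $-i\,x\times\nabla$. The operator $X_i=\Omega_i(A+1)^{-1}$ has principal symbol $u_i$.

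Fix $E\in[\min H,\max H]$. Rotate coordinates so that $H(e_1)=E$ and the derivative of $H$ at $e_1$ in the direction $e_2$ vanishes. Near $e_1$, Taylor's formula writes $H-E$ as a combination of $u_3$ and $u_2^2=(1-u_1)(1+u_1)-u_3^2$ with smooth coefficients. Away from $e_1$ we may divide by $1-u_1$. A partition of unity gives
$$H-E=\alpha\,u_3+\beta\,(1-u_1),$$
with $\alpha,\beta$ bounded in $C^\infty(S^2)$ uniformly in $E$. The rotated copies of $T$ form a bounded family in $\Psi^0$. By (P1) and (9), uniformly in $E$,
$$\|(\widetilde T-E)w\|\le C\big(\|X_3w\|+\|(I-X_1)w\|+\|w\|/k\big),\qquad w\in\mathcal Y_k.\tag{12}$$

Let $Y^m$, $|m|\le k$, be the standard orthonormal basis of $\mathcal Y_k$ in these coordinates:
$$\Omega_3Y^m=mY^m,\qquad\Omega_1Y^m=\tfrac12(a_mY^{m+1}+a_{m-1}Y^{m-1}),\qquad a_m=\sqrt{k(k+1)-m(m+1)}.$$
Take $b=\lceil k^{1/3}\rceil$ and
$$w=\sum_{|m|\le b}\cos^2\Big(\frac{\pi m}{2b}\Big)Y^m.$$
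Then $\|w\|^2\le Cb$. Also $|w(e_3)|^2=2k+1$, since only $Y^0$ is nonzero at $e_3$. The coefficients of $w$, extended by zero, have second differences $O(b^{-2})$, and $a_m=k+O(1)$ for $|m|\le b+1$. As $b/k=O(b^{-2})$, (12) gives
$$\|(\widetilde T-E)w\|\le Cb^{-2}\,b^{1/2}.$$

Expand $w=\sum c_jY_j$. We have shown that $\sum_j|c_j|^2\big(1+b^4(\tau_j-E)^2\big)\le Cb$. By Cauchy–Schwarz,
$$2k+1=|w(e_3)|^2\le Cb\sum_j\frac{\|Y_j\|_\infty^2}{1+b^4(\tau_j-E)^2}.$$
The two outer expressions do not depend on the coordinates. Integrating over $E$, we obtain
$$(2k+1)(\max H-\min H)\le Cb^{-1}\sum_j\|Y_j\|_\infty^2 .$$
Lemma 1 and (11) now give (2).

*Upper bound.* Let $\rho$ be invariant under rotations about $e_3$. Then $U^{-1}LU$ commutes with $\Omega_3$, so each $\psi=UY^m$ is an eigenfunction of $L$. By (5), $\psi=We^{-\Phi_0/2}Y^m+e$ with $\|e\|\le C/k$.

The first term has degree at most $k$, and its sup norm is at most $C\|Y^m\|_\infty$ by (P4). The part of $e$ of degree at most $k$ has sup norm $O(1)$. For $l>k$, the eigenvalue equation gives $\|\Pi_l\psi\|_\infty\le C\sqrt{2l+1}\,\lambda_l/\lambda_k$, and these bounds sum to $O(1)$. Thus $\|\psi\|_\infty\le C\|Y^m\|_\infty$. Passing to real and imaginary parts costs at most a factor $\sqrt2$. It remains to prove
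$$\sum_{|m|\le k}\|Y^m\|_\infty^2\le Ck^{4/3}.\tag{13}$$

We use the estimate $|\sin^2\theta\cos\theta|^{1/6}|Y^m|\le Ck^{1/6}$ of [1], where $\theta$ is the polar angle. Let $m\ne0$, $\cos\theta=\tanh s$, and $t_0=(1-m^2/(k(k+1)))^{1/2}$. The real latitudinal factor $y$ of $Y^m$ tends to zero at $\pm\infty$, has even modulus, and solves
$$y''+qy=0,\qquad q=k(k+1)(t_0^2-\tanh^2s).$$
At a local maximum of $|y|$ we have $q\ge0$, hence $\sin\theta\ge|m|/(k+1)$. The local maxima increase with $s\ge0$, because $y^2+y'^2/q$ is nondecreasing where $s\ge0$ and $q>0$.

If $k-|m|$ exceeds an absolute constant, Sturm comparison gives a zero of $y$ with $t_0/4\le\tanh s\le t_0/2$. The global maximum is then attained beyond this zero, where $\cos\theta\ge t_0/4$. For these $m$,
$$\|Y^m\|_\infty^2\le Ck^{1/3}(|m|/k)^{-2/3}(1-|m|/k)^{-1/6}.$$
These bounds sum to $O(k^{4/3})$. The boundedly many other $m$ contribute at most $2k+1$ each. This proves (13). □

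### A.3 The First Eigenfunction of a Block

**Lemma 3.** *There is an integer $\nu$ such that, for every real $a\in C^\infty(S)$ and $t\ge0$ with $Ra+tF\ge0$ on $\mathcal G$,*
$$\int a|Y_1|^2\,d\omega\ge-C(t+\|a\|_{C^\nu})/k.\tag{14}$$
*Moreover, every bounded measurable $a\ge0$ satisfies*
$$\int a|Y_1|^2\,d\omega\le C\|\psi_{k,1}\|_\infty^2\int a\,d\omega+C\|a\|_\infty k^{-2}.\tag{15}$$

*Proof.* Choose coordinates so that $H$ is maximal at the circle $\gamma_0$ in $\operatorname{span}(e_1,e_2)$. Let $\Omega=-i(x_1\partial_2-x_2\partial_1)$. The symbol of $I-\Omega^2(A+1)^{-2}$ is $1-\cos^2\theta_1\cos^2\theta_2$, where $\theta_1,\theta_2$ are the principal angles between the planes of $\gamma$ and $\gamma_0$. It is comparable to $\operatorname{dist}(\gamma,\gamma_0)^2$, so it dominates $cF$.

Apply (P3) to the normalized harmonic $(x_1+ix_2)^k$, on which $\Omega=k$. With (9), this gives $\tau_1\ge\max H-C/k$, and hence
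$$\langle(\max H-T)Y_1,Y_1\rangle\le C/k.$$
Let $a_0$ be the degree-preserving part of multiplication by $a$. It has symbol $Ra$, and $\langle a_0Y_1,Y_1\rangle=\int a|Y_1|^2d\omega$. Applying (P3) to $a_0+t(\max H-T)$ proves (14). Inequality (15) follows from (10). □

### A.4 Proof of Theorem 2

By Lemma 1, $F$ is a nonzero, nonnegative analytic function on the connected manifold $\mathcal G$. Let $Z$ be its zero set. The main step is to show that every circle of $Z$ has a focal point.

**Lemma 4.** *Let $\mathcal M\subset Z$ be a smooth submanifold on which the order of vanishing of $F$ is constant. Let*
$$\pi:\{(\gamma,x):\gamma\in\mathcal M,\ x\in\gamma\}\to S,\qquad\pi(\gamma,x)=x.$$
*Every $\gamma_0\in\mathcal M$ contains a point $x$ at which $d\pi_{(\gamma_0,x)}$ is not onto.*

*Proof.* Choose an orthonormal frame with $\gamma_0\subset\operatorname{span}(e_1,e_2)$. Parametrize nearby circles by the planes $\operatorname{span}(e_1+a,e_2+b)$, with $a,b\in\mathbb R^{n-2}$, and put $\Theta=|(e_1+a)\wedge(e_2+b)|$. For $f$ homogeneous of degree $-2$, a change of variables gives
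$$\Theta^{-1}Rf=\frac1{2\pi}\int_0^{2\pi}f(\cos t,\sin t,a\cos t+b\sin t)\,dt.\tag{16}$$
The right side is annihilated by John's operators [8],
$$\square_{ij}=\partial_{a_i}\partial_{b_j}-\partial_{a_j}\partial_{b_i}.$$
Let $p\ge0$ be the first nonzero homogeneous Taylor term of $F$ at $\gamma_0$, of degree $r\ge2$.

*Step 1: $\square_{ij}p=0$.* In the unbalanced case, take $f=\max R\varphi-\varphi$ on $S$. Then $F=(\max H)(1-e^{-Rf})$ is a positive smooth multiple of (16), and the claim follows.

In the balanced case $n=4$, so $a,b\in\mathbb R^2$. Extend $\varphi$ homogeneously of degree $-1$. Its Euclidean gradient has degree $-2$, and by (4) its transform is $v$. Let $w(a,b)\in\mathbb R^2$ consist of the last two components of $v/\Theta$. By (16), $\square_{12}w=0$, and the matrices $\alpha=\partial_aw(0)$ and $\beta=\partial_bw(0)$ are symmetric. Since $v$ is orthogonal to $e_1+a$ and $e_2+b$,
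$$4H=\Theta^2\big(|w|^2+(a\cdot w)^2+(b\cdot w)^2\big),\qquad\Theta^2=1+|a|^2+|b|^2+O(|(a,b)|^4).$$
Write $\alpha_i,\beta_i$ for the columns of $\alpha,\beta$. At the origin,
$$2\nabla H=(\alpha w,\beta w),\qquad2\,\square_{12}H=\alpha_1\cdot\beta_2-\alpha_2\cdot\beta_1.$$
A rotation of $\mathbb R^2$ preserves $\square_{12}$ and makes $w(0)$ parallel to the first axis. Then $2\nabla H=\pm|v|(\alpha_1,\beta_1)$, so $|v|\,|\square_{12}H|\le C|\nabla H|$.

This computation applies at the center of the chart around any circle. Using a smooth choice of frames, it defines a differential operator $\square$ near $\gamma_0$, with smooth coefficients, equal to $\square_{12}$ at $\gamma_0$. Since $v(\gamma_0)\ne0$, we have $|\square F|\le C|\nabla F|$ near $\gamma_0$. Comparing terms of degree $r-2$ gives $\square_{12}p=0$.

*Step 2: $p$ depends only on normal variables.* Let $\mathcal T=T_{\gamma_0}\mathcal M$ and $\mathcal N=\mathcal T^\perp\subset\mathbb R^{n-2}\times\mathbb R^{n-2}$. All derivatives of $F$ of order $r-1$ vanish on $\mathcal M$. Differentiating them along $\mathcal M$ shows that $p$ is invariant under translations by $\mathcal T$. In particular $\mathcal N\ne0$.

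At $x=(\cos t,\sin t,0)$, the image of $d\pi$ is spanned by $\gamma_0'(t)$ and the vectors $a\cos t+b\sin t$ with $(a,b)\in\mathcal T$. Suppose that $d\pi$ is onto for every $t$. Then
$$\mathcal N\text{ contains no vector }(\zeta\cos t,\zeta\sin t)\text{ with }\zeta\ne0.\tag{17}$$

*Step 3: an elliptic equation for $p$.* We claim that some linear combination of the forms $y_iz_j-y_jz_i$ is positive definite for $(y,z)\in\mathcal N$. The argument is a real analogue of a separability criterion for $2\times N$ quantum states [9].

If the claim fails, separate the span of these forms from the open cone of positive definite forms on $\mathcal N$. This gives vectors $(y^s,z^s)\in\mathcal N$, not all zero, such that $\sum_sz^s(y^s)^{\mathsf T}$ is symmetric. By (17), there is a matrix $G$ with $z=Gy$ on $\mathcal N$. Then $Q=\sum_sy^s(y^s)^{\mathsf T}$ is nonzero and $GQ=QG^{\mathsf T}$.

So $G$ preserves the range of $Q$ and is self-adjoint there for the inner product defined by $Q^{-1}$. It therefore has a real eigenvector $y$ in the span of the $y^s$. The vector $(y,Gy)\in\mathcal N$ contradicts (17), and the claim is proved.

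By Steps 1 and 2, $p|_{\mathcal N}$ is now harmonic after a linear change of variables. It is nonnegative and vanishes at the origin, so it is zero by the mean value property. This contradiction proves the lemma. □

We next use standard properties of globally subanalytic sets and maps [4, 15].

* The class is closed under first-order definitions, and taking closures preserves dimension.
* Each set has a finite partition into analytic manifolds on which a given map has constant rank.
* A function of one variable $\delta>0$ is $O(\delta^{-N})$ as $\delta\to0$, for some $N$.
* The $\delta$-neighborhood of a subset of $S$ of codimension at least $q$ has measure $O(\delta^q)$.
* Łojasiewicz's inequality holds: $F\ge c\operatorname{dist}(\cdot,Z)^N$ for some $N$.

**Lemma 5.** *There are nonempty compact subanalytic sets $\Sigma,\Sigma'\subset S$, of codimensions at least one and two, with the following properties. Outside $\Sigma'$, the set $\Sigma$ is a $C^2$ hypersurface. Every circle in $Z$ meets $\Sigma'$ or is tangent to $\Sigma\setminus\Sigma'$ at some point.*

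*Proof.* The order of vanishing of $F$ is bounded, by compactness. So $Z$ has a finite partition into subanalytic analytic manifolds as in Lemma 4. Let $\Sigma$ be the closure of the union of the critical values of the corresponding maps $\pi$. By Sard's theorem, $\dim\Sigma\le n-2$.

Partition the critical sets into manifolds on which $\pi$ has constant rank. Take the images of the pieces of rank at most $n-3$, the points of $\Sigma$ near which it is not a $C^2$ hypersurface, and one arbitrary point. Let $\Sigma'$ be the closure of their union. Then $\dim\Sigma'\le n-3$.

For $\gamma\in Z$, Lemma 4 provides a critical point $(\gamma,x)$. If $x\notin\Sigma'$, its piece has rank $n-2$, so the image of $d\pi$ contains $T_x\Sigma$. This image is a proper subspace of $T_xS$, so it equals $T_x\Sigma$. It also contains the tangent to $\gamma$. □

*Proof (of Theorem 2).* Consider the supremum of $\operatorname{dist}(x\cos s+y\sin s,\Sigma)/s^2$ over $0<|s|\le1$, points $x\in\Sigma$ with $\operatorname{dist}(x,\Sigma')\ge\delta$, and unit vectors $y\in T_x\Sigma$. It is finite by compactness and globally subanalytic in $\delta$. Hence it is at most $\delta^{-N}$ for some $N$ and all small $\delta$.

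Put $\ell=\delta^{N+1}$. By Lemma 5, each circle in $Z$ has one of the following:

* an arc of length $2\delta$ within distance $2\delta$ of $\Sigma'$;
* an arc of length $2\ell$ within distance $\delta^{-N}\ell^2=\delta\ell$ of $\Sigma$.

By mollification, choose smooth functions $a',a''$ with values in $[0,1]$, equal to one on these respective neighborhoods and supported in neighborhoods twice as wide. Set $a=2\pi(a'/\delta+a''/\ell)$. For some $N_1$ and all small $\delta$,
$$Ra\ge2\ \text{ on }Z,\qquad\int a\,d\omega\le C\delta,\qquad\|a\|_{C^{\nu+1}}\le\delta^{-N_1}.$$
Thus $Ra\ge1$ within distance $c\delta^{N_1}$ of $Z$. Elsewhere, Łojasiewicz's inequality gives $F\ge\delta^{N_2}$, for some $N_2\ge N_1$. Therefore $R(a-1)+\delta^{-N_2}F\ge0$ on $\mathcal G$. By (14) and (15),
$$1-C\delta^{-N_2}k^{-1}\le\int a|Y_1|^2d\omega\le C\delta\,\|\psi_{k,1}\|_\infty^2+C\delta^{-N_1}k^{-2}.$$
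Taking $\delta=k^{-1/(2N_2)}$ proves the theorem with $\eta=1/(4N_2)$. □

### A.5 Proof of Theorem 3

Let $d(x)=\operatorname{dist}(x,V)^2$. By (3), $Rd\le CF$, so (14) with $a=-d$ gives $\int d\,|Y_1|^2d\omega\le C_1/k$. At least half the mass of $|Y_1|^2$ therefore lies in $\{d\le2C_1/k\}$, a set of measure $O(k^{-q/2})$. Applying (15) to its indicator gives $\|\psi_{k,1}\|_\infty^2\ge ck^{q/2}$.

Suppose that $R\varphi$ has a unique maximum point $\gamma_0$, and that it is nondegenerate. Then $\rho$ is not balanced and $F\ge c\operatorname{dist}(\cdot,\gamma_0)^2$. So (3) holds with $V$ the plane of $\gamma_0$, and $q=n-2$.

This condition on $R\varphi$ is open in $C^2$. To see that it is dense, take any $\varphi$ and choose coordinates so that $R\varphi$ is maximal at the circle in $\operatorname{span}(e_1,e_2)$. The function $R(x_1^2+x_2^2)=\frac12(\cos^2\theta_1+\cos^2\theta_2)$ has a unique, nondegenerate maximum at that circle. Hence $\varphi+\epsilon(x_1^2+x_2^2)$ satisfies the condition for every $\epsilon>0$. □
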